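# A SHORT PROOF OF TARDELLA'S EQUIVALENCE THEOREM FOR EDGE-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a polyhedron with at least one vertex, and let $f$ be convex on every segment in $P$ that is parallel to an edge. A theorem of Tardella states that the maximum points of $f$ form a union of faces of $P$. If $P$ is bounded, quasi-convexity on the same segments suffices for some vertex to be optimal.

We give a short, self-contained proof. The original argument for the convex case rests on a finite path along edge directions, whose existence is asserted without proof. Here no path is constructed. A suitable choice of maximum point reduces the statement to the fact that a function on an open convex set is constant if it is constant in each variable separately.

## 1. Introduction

Let

$$P=\{x\in\mathbb R^n : a_i^{\mathrm T}x\leqslant b_i,\ i=1,\dots,m\}$$

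be a polyhedron whose vertex set $V_P$ is nonempty, so that $P$ contains no line. A function $f:P\to\mathbb R$ gives rise to a continuous problem and a discrete one:

$$\text{(CP)}\quad \max\{f(x):x\in P\},\qquad\qquad \text{(DP)}\quad \max\{f(x):x\in V_P\}.$$

Write $P_{\max}$ for the solution set of CP, which may be empty. In the terminology of Tardella [4], the two problems are:

- *strongly equivalent* when $P_{\max}$ is a face of $P$ (the empty face is allowed);
- *equivalent* when $P_{\max}$ is a union of faces;
- *weakly equivalent* when $P_{\max}$ is empty or contains a vertex.

An *edge* is a one-dimensional face, bounded or not. Call $f$ *edge-convex* (*edge-quasi-convex*) if it is convex (quasi-convex) on $L\cap P$ for every line $L$ parallel to an edge of $P$. No continuity is assumed. The main result of [4] (proposition 2.1 and corollaries 2.2.1, 3.1.1 and 3.1.2 there) is the following.

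**THEOREM 1.1** (Tardella)

*Let $P$ be a polyhedron with at least one vertex and let $f:P\to\mathbb R$.*

*(a) If $f$ is edge-convex, then CP and DP are equivalent.*

*(b) If $f$ is edge-convex and quasi-concave, then they are strongly equivalent.*

*(c) If $f$ is edge-quasi-convex and $P$ is bounded, then they are weakly equivalent.*

The difficulty lies in (a). The proof in [4] joins a maximum point in the relative interior of a face to an arbitrary point $y$ of that face by finitely many steps parallel to edges. Each step must start in the interior of the chord along which it moves, and the last must land exactly on $y$, which may lie on the boundary. The existence of such a path is stated there without proof, and it does not follow merely from having enough directions to span the face (remark 2.2).

Our proof takes the boundary out of the problem. We fix $y$ first and choose a maximum point with as many active constraints as possible among those active at $y$. The remaining constraints active at $y$ can then be dropped, and the argument takes place in a relatively open convex set. No feasible directions or step lengths have to be chosen. Beyond the usual description of faces, we need only that the edges of each face span it linearly, which is proved below.

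Vertex optimality under directional quasi-convexity was also studied by Hwang and Rothblum [2], and further extensions of the fundamental theorem of linear programming are due to Tardella [5,6]. Hager and Hungerford [1] use edge directions to obtain local optimality conditions. For statement (a), the only earlier proof we know is that of [4]. We keep from it the use of convexity on a single chord, and we finish with the connectedness argument customary for strong maximum principles. The contribution of this note is the reduction to an open set in proposition 2.2. The brief arguments for (b) and (c), including the choice of a minimal face, are those of [4] in condensed form.

We use the following notation. For $x\in P$, let $I(x)=\{i:a_i^{\mathrm T}x=b_i\}$. The smallest face containing $x$ and its affine hull are

$$F_x=\{y\in P: I(x)\subseteq I(y)\},\qquad \operatorname{aff}F_x=\{y\in\mathbb R^n: a_i^{\mathrm T}y=b_i \text{ for all } i\in I(x)\}.$$

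On a line $L\subseteq\operatorname{aff}F_x$ through $x$, the constraints in $I(x)$ hold with equality throughout, while the others are strict at $x$. Hence

$$x \text{ is interior to the closed interval } L\cap P,\ \text{ and } I(q)\supsetneq I(x) \text{ for each endpoint } q \text{ of } L\cap P. \tag{1}$$

## 2. The maximum principle

We begin with a standard fact.

**PROPOSITION 2.1**

*The edge directions of a nonempty face $F$ of $P$ span the linear space parallel to $\operatorname{aff}F$.*

*Proof*

This is clear if $\dim F\leqslant 1$. If $\dim F\geqslant 2$, then $F$ has two nonparallel facets, since otherwise it would contain a line. The linear spaces parallel to these facets together span the one parallel to $F$. By induction on the dimension, each of the two is spanned by edge directions of $F$. ∎

**PROPOSITION 2.2**

*If $f$ is edge-convex, $x\in P_{\max}$ and $y\in F_x$, then $y\in P_{\max}$.*

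*Proof*

Keep $y$ fixed. We may assume that, among all points $x\in P_{\max}$ with $I(x)\subseteq I(y)$, ours has the most active constraints. The set

$$U=\{p\in\operatorname{aff}F_x : a_i^{\mathrm T}p<b_i \text{ for all } i\notin I(y)\}$$

is convex, is open in $\operatorname{aff}F_x$, and contains $x$ and $y$. (We do not assume that it lies in $P$.) A point $p\in U\cap P$ satisfies $I(x)\subseteq I(p)\subseteq I(y)$, so the choice of $x$ gives

$$I(p)=I(x)\qquad\text{for all } p\in U\cap P_{\max}. \tag{2}$$

Let $L$ be a line through a point $p\in U\cap P_{\max}$, parallel to an edge of $F_p=F_x$. By (1), the convex function $f|_{L\cap P}$ has an interior maximum, so it is constant. Any endpoint of $L\cap P$ is therefore in $P_{\max}$, and by (1) and (2) it is not in $U$. Since $L\cap U$ is an interval containing $p$, it follows that

$$L\cap U\subseteq L\cap P\subseteq P_{\max}.$$

By proposition 2.1, we can choose coordinates on $\operatorname{aff}F_x$ with axes parallel to edges of $F_x$. We have just shown that the indicator function of $P_{\max}$ is constant on every axis-parallel segment in $U$, hence on every axis-parallel box in $U$. It is thus locally constant on the connected set $U$, and so takes the same value at $y$ as at $x$. ∎

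Applying this to a face in place of $P$ gives the form stated in [4, proposition 2.1].

**COROLLARY 2.2.1**

*If $f$ is edge-convex and attains its maximum over a face $F$ at a relative interior point of $F$, then $f$ is constant on $F$.*

*Remark 2.1*

Convexity was used only through the following property: if $L$ is parallel to an edge and an interior point of $L\cap P$ belongs to $P_{\max}$, then $L\cap P\subseteq P_{\max}$. Every union of faces has this property, so it is necessary and sufficient for the equivalence of CP and DP. It holds vacuously when $f$ is strictly quasi-convex on these chords, a case also considered in [4].

*Remark 2.2*

An arbitrary spanning set of directions cannot replace the edge directions. On the triangle with vertices $(0,0)$, $(2,1)$ and $(1,2)$, let $f$ equal $-1$ at the origin and $0$ elsewhere. The coordinate axes meet the triangle only at the origin, so $f$ is convex in each variable separately. Yet $f$ has an interior maximum and is not constant. In the proof above, the axes are selected only after the face $F_x$ has been made minimal.

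## 3. The set of global maximum points

The same extremal choice handles quasi-convex functions.

**PROPOSITION 3.1**

*If $P$ is bounded and $f$ is edge-quasi-convex, then for every $z\in P$ there is a vertex $x$ with $f(x)\geqslant f(z)$.*

*Proof*

Among the points $x\in P$ with $f(x)\geqslant f(z)$, take one with the most active constraints. If it is not a vertex, then $F_x$ has an edge by proposition 2.1. The line through $x$ parallel to this edge meets $P$ in a bounded segment. By quasi-convexity, one endpoint $q$ satisfies $f(q)\geqslant f(x)$. By (1), this contradicts the choice of $x$. ∎

*Proof of theorem 1.1*

(a) By proposition 2.2, $P_{\max}$ is the union of the faces $F_x$ with $x\in P_{\max}$.

(b) Quasi-concavity makes $P_{\max}$ convex. If it is nonempty, take $x$ in its relative interior. Every constraint active at $x$ is then active throughout $P_{\max}$, so $P_{\max}\subseteq F_x$. Proposition 2.2 gives the reverse inclusion.

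(c) The set $V_P$ is finite, and by proposition 3.1 a best vertex belongs to $P_{\max}$. ∎

*Remark 3.1*

Neither assumption on $P$ can be omitted. On the strip $\mathbb R\times[-1,1]$, which has no vertex, the function $-x_2^2$ is edge-convex and is maximized only on the middle line. (The existence of a vertex is left implicit in [4, proposition 2.1].) On $[0,\infty)$, the quasi-convex function $\min\{x,1\}$ attains its maximum, but not at the vertex.

*Remark 3.2*

Suppose that $P$ is bounded and that $f$ is quasi-convex only along a set $H$ of edge directions. The proof of proposition 3.1 then yields a point $x$ with $f(x)\geqslant f(z)$ such that $F_x$ has no edge with direction in $H$. Applied within a face that has such an edge, this shows that the maximum over that face, if attained, is attained on its relative boundary, as in [4, corollary 2.2.1].

## 4. The box case

The edges of a box $\{x:\alpha\leqslant x\leqslant\beta\}$, with $\alpha,\beta\in\mathbb R^n$ and $\alpha\leqslant\beta$, are parallel to the coordinate axes. Theorem 1.1 therefore gives equivalence for functions convex in each variable separately, and weak equivalence for functions quasi-convex in each variable separately [4, proposition 4.1]. The case of multilinear polynomials is Rosenberg's theorem [3].
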